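# Inverse covariance matrices of Ising models: Universality and the limits of graph structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the graph of an Ising model remains visible in its inverse covariance matrix. Loh and Wainwright proved that this matrix is graph-structured when all separator sets are singletons. We show that no approximate version of their result holds for general sparse graphs. Given any sparse, well-conditioned Gaussian graphical model on $m$ vertices, we construct an Ising model on $O(m)$ vertices, with degree at most 8 and bounded parameters, that reproduces its partial correlations to within $\varepsilon$. Every true edge has partial correlation at most $\varepsilon$ in absolute value, while the endpoints of every Gaussian edge are at true distance at least $m^{1-\varepsilon}$. The proof combines low-temperature ferromagnets with a masking technique from cryptography. We also locate the interaction strength at which distant false edges first appear, and show that they occur with separators of size two and survive augmentation by local statistics.

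## 1. Introduction

Inverting a covariance matrix is a standard way to infer a network from data. For Gaussian vectors it is exact, since the nonzero off-diagonal entries of the inverse are the edges of the conditional independence graph. The same procedure is often applied to binary data, through the graphical Lasso [1] or as mean-field inversion in statistical physics [17].

Loh and Wainwright [13] gave this practice a rigorous basis. For a binary model on a tree, or on any graph with singleton separator sets, they proved that the inverse covariance matrix vanishes on nonedges. For other graphs they restored zeros by adding the statistics of a triangulation. They also showed that exact zeros fail on the four-cycle. In that example, however, the false entry is about thirty times smaller than the true ones. One may therefore hope that large entries indicate edges, or at least pairs of nearby vertices. There is some support for this hope. Linear regression selects the right graph for certain tree-like models at high temperature [14], and Cocco and Monasson [5] argued that inverse susceptibilities are often short-ranged even when correlations are not.

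In this paper, we show that for general bounded-degree Ising models, the large partial correlations can form *any* prescribed bounded-degree graph on a constant fraction of the vertices. That graph contains no true edge, and each of its edges joins vertices at nearly linear distance. Even the values of the partial correlations can be prescribed.

We then determine when distant false edges are possible. For maximum degree $d$ and couplings bounded by $\beta$, partial correlations decay exponentially with distance if $(d-1)\tanh\beta<1$, and need not decay at all if $(d-1)\tanh\beta>1$. Decay can fail for ferromagnets with separators of size two, the first case beyond [13].

Apart from the four-cycle, the closest earlier example we know is due to Bento and Montanari [2]. There, two vertices of growing degree at distance two imitate an edge in low-order marginals. Tao, Li and Xue [20] study a graph for discrete data defined by additive conditional independence, and give conditions under which it equals the usual one. Recovering parameters from sufficient statistics is computationally hard [4, 15], whereas higher moments make it tractable [11]. Those hardness results do not describe the entries of the inverse. To our knowledge, no bounded-degree example with bounded parameters was known in which partial correlations fail to decay.

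Several of our tools are borrowed. Ordered subsystems serve as large spins in [19], and computations are embedded in spin systems in [7, 18]. Hiding a secret from the individual wires of a circuit is the subject of [10], and our masking lemma adapts a protocol of Feige, Kilian and Naor [8]. The decay bound is a routine combination of Weitz's recursion [21] with the Combes–Thomas argument [6].

Section 2 fixes notation and gives a first example. Section 3 states the main results and proves Theorem 1. Section 4 draws consequences for graph selection. The remaining proofs are in the appendices.

## 2. Background and problem setup

### 2.1. Ising models and partial correlations

An Ising model on a graph $G=(V,E)$ with $p$ vertices is a distribution
$$
\mathbb P(x)\propto\exp\Big\{\sum_{s\in V}\theta_sx_s+\sum_{(s,t)\in E}\theta_{st}x_sx_t\Big\},\qquad x\in\{-1,1\}^V .
$$
We call it a *uniform ferromagnet* with coupling $\beta>0$ if all $\theta_s=0$ and all $\theta_{st}=\beta$. Let $\Gamma=\operatorname{cov}(X)^{-1}$, and note that $\Gamma_{ss}\ge1$. For $s\ne t$, define
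$$
\rho_{st}=-\frac{\Gamma_{st}}{\sqrt{\Gamma_{ss}\Gamma_{tt}}},\qquad \alpha_{st}=-\frac{\Gamma_{st}}{\Gamma_{ss}} .
$$
Then $\rho_{st}$ is the partial correlation, and $\alpha_{st}$ is the coefficient of $X_t$ in the linear regression of $X_s$ on all other spins. Both are unchanged by the $\{0,1\}$ coding of [13].

For $T\subseteq V$, block inversion gives
$$
a^\top(\Gamma_{TT})^{-1}a=\min_{\ell}\ \mathbb E\big(a^\top X_T-\ell(X_{V\setminus T})\big)^2,\tag{2.1}
$$
where $\ell$ ranges over affine functions. We write $\|\cdot\|$ for the spectral norm of a matrix and the $L^2$ norm of a random variable.

**Lemma 1.** *If $G$ has maximum degree at most $d$ and all $|\theta_{st}|\le\beta$, then*
$$
\operatorname{var}(a^\top X)\ge\mu\sum_sa_s^2\operatorname{var}(X_s),\qquad \mu:=\frac{e^{-4d\beta}}{d+1}.
$$
*If also all $|\theta_s|\le\beta$, then $\|\Gamma\|$ is bounded in terms of $d$ and $\beta$.*

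### 2.2. Cables and noisy circuits

Our models have two kinds of parts. A *cable* is a uniform ferromagnet on a grid with $h$ rows and $L$ columns, where $2\le h\le L\le e^h$.

**Lemma 2.** *For every $\delta>0$ there is $\beta_0$ such that, in every cable with coupling $\beta\ge\beta_0$, any two spins have correlation at least $1-\delta$.*

A *circuit* is an acyclic network of input spins, independent fair signs (coins), and gates. A gate outputs the sign of its argument $\psi$. In terms of its parents $z,z'$, the argument is $z$ for a copy gate, $-z$ for a NOT gate, and $z+z'-1$ for an AND gate. Circuits can compute every Boolean function.

In the *noisy* circuit, a gate outputs $x$ with probability $e^{\beta x\psi}/(2\cosh\beta\psi)$, so it errs with probability at most $e^{-2\beta}$. The denominator is constant for copy and NOT gates. For AND gates,
$$
-\log\cosh\beta(z+z'-1)=\text{const}+J(z+z'-zz'),\qquad J=\tfrac14\log\frac{\cosh3\beta}{\cosh\beta}.
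$$
Hence attaching a noisy circuit to an Ising model gives another Ising model, in which the original spins keep their joint law. Each gate is adjacent to its parents, and the two parents of an AND gate are adjacent to each other. For $\beta\ge3$ we have $1\le J\le\beta$.

### 2.3. A first false edge

**Example 1.** Take two independent copies of a cable. In copy $i$, mark spins $y_i$ and $y_i'$ at opposite corners, with correlation $w$. Let $X_s$ be a noisy AND of $y_1,y_2$, and let $X_t$ be a noisy AND of $y_1',y_2'$. Expanding $\tanh\beta(y_1+y_2-1)$ gives
$$
X_s=(\text{affine in }y_1,y_2)+f_s,\qquad f_s=c_\beta\,y_1y_2+\xi_s .\tag{2.2}
$$
Here $c_\beta=(3\tanh\beta-\tanh3\beta)/4>0$. The noise $\xi_s$ has mean zero given all other spins, and has variance $\nu_\beta=(3\operatorname{sech}^2\beta+\operatorname{sech}^23\beta)/4$. Define $f_t$ in the same way.

Both $f_s$ and $f_t$ are orthogonal to every function of a single cable. They are therefore the residuals in (2.1) for $T=\{s,t\}$, and
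$$
\rho_{st}=\frac{c_\beta^2w^2}{c_\beta^2+\nu_\beta}.
$$
By Lemma 2, this tends to 1 as $\beta\to\infty$, uniformly in the length of the cables.

Thus a product of cable signs acts as a hidden variable for linear regression, although every spin is observed. A few cables have many such products. The main difficulty is to combine them in a prescribed way, because any intermediate spin that computes one of them exposes it to the regression.

## 3. Inverse covariance matrices and false graph structure

### 3.1. Universality

Let $K$ be a Gaussian precision matrix scaled to have unit diagonal, so that its partial correlations are $-K_{uv}$. Let $H$ be the graph of its nonzero off-diagonal entries.

**Theorem 1 (Universality).** *Fix $\Delta\ge1$, $\kappa\ge1$ and $\varepsilon\in(0,1/2)$. There is a constant $C=C(\Delta,\kappa,\varepsilon)$ with the following property. Let $m\ge C$, and let $K$ be a symmetric $m\times m$ matrix with unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, whose graph $H$ has maximum degree at most $\Delta$. Then there is an Ising model on a graph $G=(V,E)$ with $V\supset T=\{1,\dots,m\}$ such that:*

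*(a) $|V|\le Cm$, the maximum degree is at most 8, all $|\theta_s|\le C$, and $1\le|\theta_{st}|\le C$ on every edge.*

*(b) No edge of $G$ lies within $T$, and $\operatorname{dist}_G(u,v)\ge m^{1-\varepsilon}$ for every edge $(u,v)$ of $H$.*

*(c) For distinct $u,v\in T$, both $\rho_{uv}$ and $\alpha_{uv}$ are within $\varepsilon$ of $-K_{uv}$.*

*(d) For $s\notin T$ and every $t\ne s$, we have $|\rho_{st}|\le\varepsilon$ and $|\alpha_{st}|\le\varepsilon$.*

Parts (c) and (d) describe all partial correlations of the model. Up to an entrywise error $\varepsilon$, they are those of a Gaussian vector with precision matrix $K\oplus I$. The number of vertices is optimal up to a constant factor, and the exponent in (b) cannot exceed 1.

### 3.2. Interaction strength and separator sets

Theorem 1 uses strong couplings of both signs. Distant false edges arise under much weaker conditions.

**Theorem 2 (Threshold for locality).** *Fix $d\ge3$ and $\beta>0$.*

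*(a) If $(d-1)\tanh\beta<1$, there are $c,C>0$ such that every Ising model with maximum degree at most $d$, couplings $|\theta_{st}|\le\beta$ and arbitrary fields satisfies $|\rho_{st}|\le Ce^{-c\operatorname{dist}(s,t)}$.*

*(b) If $(d-1)\tanh\beta>1$, there is $c>0$ such that, for every $r$, some uniform ferromagnet with coupling $\beta$ and maximum degree at most $d$ has a pair with $\operatorname{dist}(s,t)\ge r$ and $\rho_{st}\ge c$.*

*(c) If $2\tanh^2\beta>1$, the graphs in (b) can be taken series-parallel with maximum degree 3.*

The threshold is the uniqueness threshold of the $d$-regular tree. Series-parallel graphs have triangulations whose separators have at most two vertices. So the passage from separators of size one to size two leads from exact zeros [13, Corollary 2] to no decay at all.

### 3.3. Generalized covariance matrices with local statistics

For a collection $\mathcal S$ of nonempty vertex sets, let $\Psi(X;\mathcal S)$ be the vector of indicators $\mathbb 1\{X_i=1\text{ for all }i\in A\}$, for $A\in\mathcal S$. Theorem 1 of [13] takes $\mathcal S$ to be the cliques of a triangulation, which may have large diameter in $G$. Sets of bounded diameter cannot replace them, even approximately.

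**Proposition 1.** *In Example 1, fix $\beta$ so large that $w\ge1/2$ for all cables, and let $r=\operatorname{dist}(s,t)$. For every $R$ there is $c_R>0$ such that the following holds whenever $r>4R+2$. If $\mathcal S$ contains all singletons and its members have diameter at most $R$, then $\operatorname{cov}(\Psi(X;\mathcal S))^{-1}$ has an entry of absolute value at least $c_R$ between two sets at distance at least $r-4R-2$.*

Taking $\mathcal S$ to be the vertices and edges shows that the inverse Fisher information need not decay either.

### 3.4. Proof of Theorem 1

The key lemma makes an essentially arbitrary function of the inputs appear as the regression residual of one gate. We write $\mathbb E_0$ for expectation in a noiseless circuit.

**Lemma 3 (Masking).** *Let $M$ be a power of two, and let $g:\{-1,1\}^j\to[-1,1]$ take values in $M^{-1}\mathbb Z$. There is a circuit with input $y$, of size bounded in terms of $j$ and $M$, with a final AND gate $X$ and other coins and gates $W=(W_i)$, such that without noise:*

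*(i) $2X-\ell(W)=g(y)$ identically, for an affine function $\ell$ with $|\ell|\le5$ on all sign vectors;*

*(ii) $\mathbb E_0[W_i\mid y]$ is an affine function of $y$ for every $i$.*

A second lemma handles the vertices outside $T$. The *prism* on $N$ vertices is the cubic graph formed by two cycles of length $N/2$ with corresponding vertices joined.

**Lemma 4.** *For all $d,\beta,\varepsilon$ there are $N$ and $\beta'\ge1$ with the following property. Take an Ising model with degree at most $d$ and all parameters bounded by $\beta$, and a vertex set $T$. Identify each vertex outside $T$ with one vertex of its own new prism on $N$ vertices, with couplings $\beta'$ and no new fields. Then $\Gamma_{TT}$ is unchanged, and conclusion (d) of Theorem 1 holds in the enlarged model.*

Put $\eta=\varepsilon/8$. All constants below depend only on $(\Delta,\kappa,\varepsilon)$, and $m$ is sufficiently large.

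**Step 1: A sparse square root.** Approximate $x^{-1/2}$ uniformly on $[1/\kappa,\kappa]$ by a polynomial of constant degree $R$. Evaluate it at $K$, and round the entries to multiples of $1/M_0$, for a large constant power of two $M_0$. Let $B(u)$ be the ball of radius $R$ around $u$ in $H$. It has at most $D=(\Delta+1)^R$ elements, so the rounding error has norm at most $D/M_0$. We obtain a symmetric matrix $A$, with $A_{uv}=0$ for $v\notin B(u)$, such that
$$
(1-\eta/4)K^{-1}\preceq A^2\preceq(1+\eta/4)K^{-1}.\tag{3.1}
$$
Let $b$ be a constant power of two that bounds the absolute row sums of $A$.

**Step 2: Assigning cables.** Let $k=\lceil m^{\varepsilon/2}\rceil$ and $q=\lceil6/\varepsilon\rceil$. Choose independent uniform $q$-element subsets $Q_1,\dots,Q_m$ of $\{1,\dots,k\}$, and put $I_u=\bigcup_{v\in B(u)}Q_v$.

For $v\notin B(u)$, the probability that $Q_v\subseteq I_u$ is at most $(qD/k)^q=O(m^{-3})$. The same bound holds for the probability that two given sets coincide. By a union bound, we can fix distinct sets $Q_v$ such that
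$$
Q_v\subseteq I_u\iff v\in B(u).\tag{3.2}
$$

**Step 3: The model.** Properly color $H$ with colors $0,\dots,\Delta$. Take $k$ independent cables, each with $h=\lceil2\log m\rceil$ rows. A cable consists of blocks of columns numbered $0,\dots,\Delta$, with $r=\lceil m^{1-\varepsilon}\rceil$ further columns between consecutive blocks.

Block $c$ of cable $i$ contains a distinct spin $y_{u,i}$ for every $u$ of color $c$ with $i\in I_u$. It has the least positive number of columns that allows this. The total number of cable spins is at most
$$
qDm+k(\Delta+1)h(r+1)=O(m).
$$
In particular, every cable has between $h$ and $e^h$ columns. Let $Y$ denote all cable spins, and define
$$
\varphi_u=\sum_{v\in B(u)}A_{uv}\prod_{i\in Q_v}y_{u,i}.
$$

For each $u$, attach a noisy version of the circuit of Lemma 3, with inputs $(y_{u,i})_{i\in I_u}$, function $g=\varphi_u/b$, and $M=bM_0$. Its final gate is the vertex $u\in T$. Write $W_u$ for its other nodes and $\ell_u$ for its affine function. The circuits are conditionally independent given $Y$.

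By inserting copy gates, which preserves Lemma 3, we arrange that:

- each parent of an AND gate is a copy gate with no other child;
- each input and each AND gate has at most one child;
- every other node has at most two children.

Coins and gates then have degree at most 3, and cable spins have degree at most 5. Every edge weight is $\pm\beta$ or $-J$. Each circuit has at most a constant number $n_0$ of nodes.

Let $\delta\in(0,1/2)$ be a small constant, to be fixed below. Choose $\beta\ge3$ so that Lemma 2 applies and $n_0e^{-2\beta}\le\delta$.

Give height $c(r+1)$ to all blocks and circuits of color $c$, and give the columns between blocks the intermediate heights. An edge changes height by at most one, so vertices of $T$ with different colors are at distance more than $r$. Each $u\in T$ is adjacent only to its two parents. This proves (b).

**Step 4: The covariance of $\varphi$.** The law of $Y$ is invariant under reversing all spins of any one cable. For $Q\subseteq\{1,\dots,k\}$, let $\Pi_Q$ be the orthogonal projection of $L^2(Y)$ onto the functions that are odd under reversal of each cable in $Q$ and even under reversal of each other cable. These projections have mutually orthogonal ranges.

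The product indexed by $v$ in $\varphi_u$ lies in the range of $\Pi_{Q_v}$. Since the sets $Q_v$ are distinct and nonempty, $\varphi$ is centered and
$$
\mathbb E\varphi_u\varphi_{u'}=\sum_{v\in B(u)\cap B(u')}A_{uv}A_{u'v}\prod_{i\in Q_v}\mathbb E[y_{u,i}\,y_{u',i}].
$$
Each product lies in $[1-q\delta,1]$. Bounding row sums gives $\|\operatorname{cov}(\varphi)-A^2\|\le q\delta b^2$. For small $\delta$, (3.1) yields
$$
(1-\eta/2)K^{-1}\preceq\operatorname{cov}(\varphi)\preceq(1+\eta/2)K^{-1}.\tag{3.3}
$$

**Step 5: Regression cannot remove $\varphi$.** Put $S=4b^2(\Gamma_{TT})^{-1}$. We claim that
$$
\operatorname{cov}(\varphi)\preceq(1+2D\delta)\,S.\tag{3.4}
$$
Fix $a\in\mathbb R^m$. By (2.1), we have $a^\top Sa=\mathbb E\Lambda^2$ for some $\Lambda=\Lambda_0+\sum_{u\in T}\Lambda_u$. Here $\Lambda_0$ is affine in $Y$, and $\Lambda_u$ is $2ba_uX_u$ plus an affine function of $W_u$. Lemma 3 gives
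$$
\mathbb E_0[\Lambda_u\mid Y]=a_u\varphi_u+(\text{affine in }Y).
$$

Let $e_u=\mathbb E[\Lambda_u\mid Y]-\mathbb E_0[\Lambda_u\mid Y]$ be the effect of gate noise. The coefficients of $\Lambda_u$ may be large, so we bound $e_u$ by a variance. Given $Y$, every error-free run of circuit $u$ has at least $1-\delta$ times its noiseless probability. The noisy law is therefore a mixture $(1-\delta)P_0+\delta P_1$, where $P_0$ is the noiseless law.

If $m_0,m_1$ are the means of $\Lambda_u$ under $P_0,P_1$, then $e_u=\delta(m_1-m_0)$ and $\operatorname{var}(\Lambda_u\mid Y)\ge\delta(1-\delta)(m_1-m_0)^2$. Hence
$$
e_u^2\le2\delta\operatorname{var}(\Lambda_u\mid Y).\tag{3.5}
$$

Set $\Pi=\sum_v\Pi_{Q_v}$ and $\mathcal V=\sum_u\mathbb E\operatorname{var}(\Lambda_u\mid Y)$. The projection $\Pi$ fixes each $\varphi_u$. It annihilates affine functions of $Y$, because $q\ge2$. With $e=\Pi\sum_ue_u$, conditional independence gives
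$$
\mathbb E\Lambda^2=\mathcal V+\|\mathbb E[\Lambda\mid Y]\|^2\ge\mathcal V+\|a^\top\varphi+e\|^2.\tag{3.6}
$$

The function $e_u$ depends only on the cables in $I_u$. By (3.2), $\Pi_{Q_v}e_u=0$ unless $u\in B(v)$. Together with (3.5), this gives
$$
\|e\|^2=\sum_v\Big\|\sum_{u\in B(v)}\Pi_{Q_v}e_u\Big\|^2\le D\sum_u\|e_u\|^2\le2D\delta\,\mathcal V .
$$
By the triangle inequality, Cauchy–Schwarz and (3.6),
$$
\|a^\top\varphi\|\le\|a^\top\varphi+e\|+\sqrt{2D\delta\,\mathcal V}\le\sqrt{(1+2D\delta)\,\mathbb E\Lambda^2}.
$$
This proves (3.4). For small $\delta$, (3.3) and (3.4) imply
$$
S^{-1}\preceq(1+\eta)K.\tag{3.7}
$$

**Step 6: Entrywise control.** The variable $2bX_v-b\ell_v(W_v)-\varphi_v$ is bounded by $8b$ and vanishes unless circuit $v$ errs. Its $L^2$ norm is thus at most $8b\sqrt\delta$.

Let $a$ be column $u$ of $K$. Then $a_u=1$, $a^\top K^{-1}a=1$ and $\|a\|_1\le\Delta+1$. By (2.1) and (3.3), for small $\delta$,
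$$
\sqrt{a^\top Sa}\le\|a^\top\varphi\|+8b(\Delta+1)\sqrt\delta\le\sqrt{1+\eta}.
$$
Fix $\delta$ to satisfy this and the earlier requirements. Then
$$
(S^{-1})_{uu}\ge2a_u-a^\top Sa\ge1-\eta .
$$
By (3.7), the matrix $(1+\eta)K-S^{-1}$ is positive semidefinite. Its diagonal entries are at most $2\eta$, so all its entries are at most $2\eta$ in absolute value.

Thus $S^{-1}$ is entrywise within $3\eta$ of $K$, and its diagonal lies in $[1-\eta,1+\eta]$. Since $\Gamma_{TT}$ is a multiple of $S^{-1}$, both $\rho_{uv}$ and $\alpha_{uv}$ are within $4\eta/(1-\eta)\le\varepsilon$ of $-K_{uv}$. This proves (c).

Finally, apply Lemma 4. It gives (d) and preserves (b) and (c). It multiplies the number of vertices by at most a constant and raises degrees by at most 3, so (a) holds. $\square$

## 4. Consequences for graph selection

### 4.1. Thresholding and nodewise regression

Consider two rules with a fixed threshold $\tau$. The first selects $(s,t)$ when $|\hat\rho_{st}|>\tau$. The second selects it when both $|\hat\alpha_{st}|$ and $|\hat\alpha_{ts}|$ exceed $\tau$. This is the AND rule for nodewise linear regression [13, Section 4.2].

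**Corollary 1.** *Fix $\Delta\ge1$, let $\tau=1/(4\Delta)$, and fix $0<\varepsilon\le\tau/4$. For every graph $H$ of maximum degree at most $\Delta$ on sufficiently many vertices, there is an Ising model satisfying Theorem 1(a)–(b) with the following property. Whenever the estimates have entrywise error at most $\tau/2$, both rules return exactly the edges of $H$, none of which is a true edge.*

*Proof.* Apply Theorem 1 with $K=I-A_H/(2\Delta)$, where $A_H$ is the adjacency matrix of $H$, and $\kappa=2$. On edges of $H$, the estimates are at least $2\tau-\varepsilon-\tau/2>\tau$. For every other pair, $|\hat\rho_{st}|$ and at least one of $|\hat\alpha_{st}|,|\hat\alpha_{ts}|$ are at most $\varepsilon+\tau/2<\tau$. $\square$

The selected graph is sparse and separated from the remaining entries by a gap, and more data only confirm it. Yet these models have bounded degree, bounded parameters and couplings bounded away from zero. Their true graphs can therefore be recovered from $O(\log p)$ samples by other methods [3, 12].

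### 4.2. Row sums and sample size

The sample size required in [13, Proposition 1] grows with the square of $\|\Gamma\|_\infty=\max_s\sum_t|\Gamma_{st}|$. For bounded degree and bounded parameters, Lemma 1 gives $\|\Gamma\|_\infty=O(1)$ when $\Gamma$ is graph-structured, and $O(\sqrt p)$ in general. The general bound is attained.

**Proposition 2.** *For infinitely many $p$, there is an Ising model on $p$ vertices, with maximum degree 4 and parameters bounded by an absolute constant, such that $\|\Gamma\|_\infty\ge c\sqrt p$ for an absolute constant $c>0$.*

On these models, that sufficient condition asks for order $p\log p$ samples.

## 5. Discussion

The correspondence between graphs and inverse covariance matrices proved in [13] survives approximately below the uniqueness threshold, in the form of exponential decay. Above that threshold decay can fail, and with sufficiently strong couplings the partial correlations can imitate any sparse, well-conditioned Gaussian model. The means and covariances still determine the parameters, but the large partial correlations no longer locate the edges.

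The constant in Theorem 1 is large, so $T$ is a small, though fixed, fraction of the vertices. We do not know whether that fraction can approach one, or whether ferromagnets can have a linear number of distant false edges. Theorem 2 leaves open the case $(d-1)\tanh\beta=1$.

## Appendix A. Proofs of Lemmas 1–4

**Proof of Lemma 1.** The conditional mean of $X_s$ given all other spins lies between $\tanh(\theta_s-d\beta)$ and $\tanh(\theta_s+d\beta)$. So does its unconditional mean. Since $\log\operatorname{sech}^2$ is 2-Lipschitz, the conditional variance is at least $e^{-4d\beta}\operatorname{var}(X_s)$.

In a proper coloring with $d+1$ colors, some class carries at least a $1/(d+1)$ fraction of $\sum_sa_s^2\operatorname{var}(X_s)$. Its spins are independent given all the others, which proves the first claim. The second follows from $\operatorname{var}(X_s)\ge\operatorname{sech}^2((d+1)\beta)$. $\square$

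**Proof of Lemma 2.** We use the Peierls argument [9]. If the spins at $u$ and $v$ differ, the edges with disagreeing endpoints contain a minimal edge cut separating $u$ from $v$. All edges of a given cut of size $n$ disagree with probability at most $e^{-2\beta n}$, as one sees by reversing the spins on one side.

A minimal cut is a simple cycle in the planar dual, in which every vertex except the outer face has degree 4. Among the cycles of length $n$ through a given edge, at most $3^{n-1}$ avoid the outer face and at most $n3^{n-1}$ visit it. So there are at most $n3^n$.

If $n\ge h$, the grid has at most $2hL\le2ne^n$ edges. If $n<h$, then some column contains no cut edge, and each of $u,v$ is within $n$ vertical steps of a row containing no cut edge. The cut must then contain one of the at most $4n$ vertical edges within $n$ steps directly above or below $u$ or $v$. Therefore
$$
\mathbb P(X_u\ne X_v)\le\sum_{n\ge1}(4n+2ne^n)\,n3^ne^{-2\beta n},
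$$
which tends to zero as $\beta\to\infty$. $\square$

**Proof of Lemma 3.** We first define signs $F_1,\dots,F_{4M+2}$ as functions of $y$ and a vector of coins $\omega$. The coins supply three independent objects: a fair sign $F_1$, a uniform $U\in\{1,\dots,2M\}$, and a uniform position on a cycle of length $4M$.

Put $z=1$ if $U\le M(1+g(y))$, and $z=-1$ otherwise. Then $\mathbb E[z\mid y]=g(y)$. Set $F_2=F_1z$. Arrange $F_3,\dots,F_{4M+2}$ on the cycle. Let them equal $+1$ on the interval of length $2M+M(z-g(y))$ that starts at the random position, and $-1$ elsewhere. This length is an integer in $[0,4M]$, and
$$
\sum_{i\ge3}F_i=2M(z-g(y)).
$$
Given $y$, each $F_i$ has mean zero. For $i\ge3$ this follows from cyclic symmetry and the last display.

Let $X$ be the AND of $F_1$ and $F_2$. Then $2X=F_1+F_2+z-1$, so (i) holds with
$$
\ell=F_1+F_2-1+\frac1{2M}\sum_{i\ge3}F_i .
$$
The variable $z$ is not a node of the circuit.

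It remains to compute each $F=F_i(y,\omega)$ so that (ii) holds. Use fresh coins for a uniform mask $\sigma\in\{-1,1\}^j$ and a uniform table $\pi:\{-1,1\}^j\to\{-1,1\}$. Products of vectors are coordinatewise. Use separate subcircuits for the following stages.

1. For each coordinate $l$, compute $\tilde y_l=\sigma_ly_l$ from $(\sigma_l,y_l)$.
2. From $(\tilde y,\omega,\pi)$, compute the table $\Phi(x)=F(x\tilde y,\omega)\pi(x)$ for all $x\in\{-1,1\}^j$.
3. From $(\sigma,\pi)$, compute $\pi(\sigma)$.
4. From $(\sigma,\Phi,\pi(\sigma))$, compute $\Phi(\sigma)\pi(\sigma)=F(y,\omega)$.

The conditional mean of a node in stage 1 depends on a single sign $y_l$, so it is affine. The inputs of stage 2 are jointly uniform given $y$, and so are the inputs of stage 3.

For stage 4, note that $(\sigma,\Phi)$ is uniform given $(y,\omega)$. Given $y$, it is therefore independent of the fair sign $F(y,\omega)$. Since $\pi(\sigma)=\Phi(\sigma)F(y,\omega)$, the inputs of stage 4 are also jointly uniform given $y$. Hence every node in stages 2–4, and every coin, has constant conditional mean. $\square$

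**Proof of Lemma 4.** Choose an even $N\ge8$ with $1/(N-1)<\varepsilon$. By symmetry, gluing the prisms preserves the law of the old spins. The $N-1$ new spins at $v$ have the form $X_vZ_v$, where the vectors $Z_v$ are independent copies of a sign vector $Z$, independent of the old spins.

The residuals $X_v(Z_v-\mathbb EZ)$ have covariance $\operatorname{cov}(Z)$. They are uncorrelated with the old spins and across different $v$. So the quadratic form of the new $\Gamma$ is that of the old one plus, for each $v\notin T$,
$$
(x'-x_v\mathbb EZ)^\top\operatorname{cov}(Z)^{-1}(x'-x_v\mathbb EZ),\tag{A.1}
$$
where $x'$ denotes the new coordinates at $v$. In particular, $\Gamma_{TT}$ is unchanged.

Every edge cut of the prism has at least four edges, except the cuts of size three that isolate one vertex. Put $\gamma=e^{-6\beta'}$ and let $\beta'\to\infty$. Each of the $N$ single-vertex disagreements has probability $\gamma(1+o(1))$, and all other disagreements have probability $o(\gamma)$. Thus
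$$
\mathbb EZ\to\mathbf 1,\qquad\operatorname{cov}(Z)=4\gamma\big(I_{N-1}+\mathbf 1\mathbf 1^\top+o(1)\big).
$$
The matrix of the form (A.1) is therefore $(4\gamma)^{-1}(I_N-\mathbf 1\mathbf 1^\top/N+o(1))$.

The old entries of $\Gamma$ are bounded in terms of $d,\beta$ by Lemma 1, and all diagonal entries are at least 1. For $s\notin T$, both $\rho_{st}$ and $\alpha_{st}$ thus tend to $1/(N-1)$ if $t$ lies in the same prism, and to zero otherwise. The convergence is uniform over models and pairs, so a sufficiently large $\beta'$ works. $\square$

## Appendix B. Proof of Theorem 2

Throughout, put $\tau=\tanh\beta$.

**Part (a).** We may assume that $G$ is connected. Let $\lambda_s=\operatorname{artanh}\mathbb EX_s$, so that $\partial\lambda_s/\partial\theta_t=\operatorname{cov}(X_s,X_t)/\operatorname{var}(X_s)$.

Let $u_1,u_2,\dots$ be the neighbors of $s$. Following [21], write the odds of $X_s$ as a telescoping product, changing the value of $x_s$ seen by one neighbor at a time. This gives
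$$
\lambda_s=\theta_s+\sum_i\operatorname{artanh}\big(\tanh\theta_{su_i}\,\tanh\lambda^{(i)}_{u_i}\big).
$$
Here $\lambda^{(i)}$ refers to the model on $G-s$ in which the field at $u_j$ is shifted by $\theta_{su_j}$ for $j<i$ and by $-\theta_{su_j}$ for $j>i$. Each summand is $\tau$-Lipschitz in $\lambda^{(i)}_{u_i}$. Induction on the number of vertices shows that
$$
|\operatorname{cov}(X_s,X_t)|\le\operatorname{var}(X_s)\sum_{P:s\to t}\tau^{|P|},
$$
where $P$ ranges over self-avoiding paths. Taking the geometric mean with the same bound for $(t,s)$, the correlation matrix $\mathsf C$ satisfies $|\mathsf C_{st}|\le\sum_P\tau^{|P|}$.

Fix $s$, and let $\mathsf D$ be diagonal with entries $e^{c\operatorname{dist}(s,i)}$. The absolute row and column sums of $\mathsf{DCD}^{-1}-\mathsf C$, and hence its spectral norm, are at most
$$
\sum_{n\ge1}d(d-1)^{n-1}\tau^n(e^{cn}-1).
$$
For small $c=c(d,\beta)>0$ this is at most $\mu/2$. Since $\mathsf C\succeq\mu I$ by Lemma 1, we get $\|\mathsf{DC}^{-1}\mathsf D^{-1}\|\le2/\mu$. The diagonal entries of $\mathsf C^{-1}$ are at least 1, so
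$$
|\rho_{st}|\le|(\mathsf C^{-1})_{ts}|\le(2/\mu)\,e^{-c\operatorname{dist}(s,t)}.
$$

**An exact formula.** A *wire* is a zero-field Ising model with two marked ends $y,y'$. Let $w=\mathbb E[yy']$ in the wire on its own.

**Lemma 5.** *Take three copies of a wire. Join a new vertex $s$ to the ends $y_1,y_2,y_3$, and a new vertex $t$ to the ends $y_1',y_2',y_3'$, with couplings $\beta$ and no fields. With $a=\tau^2w$,*
$$
\Gamma_{st}=-\frac{4a^3(1+3a^2)}{(1-a^2)^3}.
$$

*Proof.* Given $X_s$, $X_t$ and the six ends, the mean of an interior spin of wire $i$ is an odd function of $(y_i,y_i')$. Every odd function of two signs is linear. So each interior spin is a linear function of the ends plus a term orthogonal to all eight spins. By (2.1), we may discard the interior spins. The remaining eight have law proportional to
$$
\prod_{i=1}^3(1+\tau x_sy_i)(1+wy_iy_i')(1+\tau y_i'x_t).
$$
Put $U_\pm=(X_s\pm X_t)/2$, $u_{i\pm}=(y_i\pm y_i')/2$ and $Z=2(1+3a^2)$. Summing over the ends gives
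$$
\mathbb EU_\pm^2=\frac{(1\pm a)^3}{Z},\qquad
\mathbb Eu_{i\pm}^2=\frac{(1\pm w)(1+a^2\pm2a\tau^2)}{Z},
$$
$$
\mathbb E[u_{i\pm}\mid X_s,X_t]=k_\pm U_\pm,\qquad k_\pm=\frac{\tau(1\pm w)}{1\pm a}.
$$
Hence $u_{i\pm}-k_\pm U_\pm$ has variance $N_\pm=(1\pm w)(1-\tau^2)(1\mp a)/Z$.

These six residuals and $U_\pm$ are mutually uncorrelated, because the wires are independent given $X_s,X_t$, and $U_+U_-=u_{i+}u_{i-}=0$. The quadratic form of $\Gamma$ is therefore the sum of their squares divided by their variances. Reading off the coefficient of $x_sx_t$ gives
$$
\begin{aligned}
4\Gamma_{st}&=\frac Z{(1+a)^3}-\frac Z{(1-a)^3}+\frac{3k_+^2}{N_+}-\frac{3k_-^2}{N_-}\\
&=Z\Big[-\frac{2a(3+a^2)}{(1-a^2)^3}+\frac{6a}{(1-a^2)^2}\Big]=-\frac{8Za^3}{(1-a^2)^3}.\qquad\square
\end{aligned}
$$

Lemma 1 bounds $\Gamma_{ss}$ and $\Gamma_{tt}$. For (b) and (c), it thus suffices to find uniform ferromagnetic wires within the degree bound whose ends have degree at most 2, are arbitrarily far apart, and have $w$ bounded away from zero.

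**Part (c).** Start with a single edge, so that $w_0=\tau$. To form the next wire, take two copies of the current one and join each of two new ends to the corresponding ends of both copies. The $j$th wire is series-parallel, has degree at most 3, and has its ends at distance $2j+1$. Its correlation satisfies
$$
w_{j+1}=\frac{2\tau^2w_j}{1+\tau^4w_j^2}.
$$
This map is increasing on $[0,1]$ and does not decrease any $w\le w_*:=\sqrt{2\tau^2-1}/\tau^2$. Hence $w_j\ge\min(\tau,w_*)$ for all $j$. The graph in Lemma 5 is again series-parallel with maximum degree 3.

**Part (b).** We use the following theorem of Montanari, Mossel and Sly [16]. Let $G_n$ be $d$-regular graphs on $n$ vertices that converge locally to the $d$-regular tree and have edge expansion bounded away from zero. Then the uniform ferromagnet on $G_n$, conditioned on $\sum_iX_i>0$, converges locally to the plus measure on the tree. Random regular graphs supply such a sequence.

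When $(d-1)\tau>1$, the plus measure has positive mean. Single spin flips show that $\mathbb P(\sum_iX_i=0)$ is bounded away from 1. Therefore $\mathbb E(\sum_iX_i)^2\ge2c_0n^2$ for some $c_0>0$ and all large $n$. For fixed $r\ge2$, only $O(n)$ pairs are at distance less than $r$. So some pair $u,v$ at distance at least $r$ has $\mathbb EX_uX_v\ge c_0$.

Subdivide one edge at $u$ and one edge at $v$, and take the new vertices as the ends $y,y'$. By the high-temperature expansion [9],
$$
\mathbb EX_uX_v=\frac{\sum_{\partial F=\{u,v\}}\prod_{e\in F}\tanh\theta_e}{\sum_{\partial F=\emptyset}\prod_{e\in F}\tanh\theta_e},
$$
where $\partial F$ is the set of odd-degree vertices of the edge set $F$. Subdivision replaces $\tau$ by $\tau^2$ on two edges. This decreases the denominator and multiplies the numerator by at least $\tau^2$, so now $\mathbb EX_uX_v\ge\tau^2c_0$. Griffiths' inequalities [9] give
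$$
w\ge\mathbb E[yX_u]\;\mathbb E[X_uX_v]\;\mathbb E[X_vy']\ge\tau^4c_0 .
$$
The ends have degree 2 and are at distance at least $r-2$. $\square$

## Appendix C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\mathcal S_1$ consist of the members of $\mathcal S$ that contain a vertex within distance $R+1$ of $s$. Define $\mathcal S_2$ likewise for $t$. Each has at most $n_R$ members, for a constant $n_R$. Members of $\mathcal S_1$ are at distance at least $r-4R-2$ from those of $\mathcal S_2$.

Every path between the cables passes through a neighbor of $s$ or $t$. Hence each remaining member of $\mathcal S$ lies in a single cable. Let $\mathsf M$ be the residual covariance of the statistics in $\mathcal S_1\cup\mathcal S_2$ after regression on the remaining ones. Then $\Omega=\mathsf M^{-1}$ is a principal submatrix of the generalized inverse covariance matrix.

The variables $f_s,f_t$ of (2.2) are affine combinations, with bounded coefficients, of three statistics in $\mathcal S_1$ and $\mathcal S_2$ respectively. They are orthogonal to the remaining statistics and have covariance $c_\beta^2w^2$. So $\|\mathsf M_{12}\|\ge c$ for a constant $c>0$.

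From $\mathsf M\Omega=I$ we get $\mathsf M_{12}=-\mathsf M_{11}\Omega_{12}\Omega_{22}^{-1}$. Also $\|\mathsf M_{11}\|\le n_R$ and $\|\Omega_{22}^{-1}\|\le\|\mathsf M_{22}\|\le n_R$. Thus $\|\Omega_{12}\|\ge c/n_R^2$, and some entry of $\Omega_{12}$ has absolute value at least $c/n_R^3$. $\square$

**Proof of Proposition 2.** Take two independent zero-field Ising models $y,y'$ on the complete binary tree of depth $2n$, which has $N=4^n$ leaves. Choose positive couplings with $\tanh^4\theta_e=3/4$ on the top $n$ levels and $\tanh^4\theta_e=1/3$ on the bottom $n$ levels.

At the root and at each leaf $v$, attach a noisy AND of $y_v,y_v'$ with $\beta=1$. Let $T$ be the set of these gates. The model has $p=5N-1$ vertices and maximum degree 4. As in Example 1,
$$
(\Gamma_{TT})^{-1}=c_1^2\operatorname{cov}(\zeta)+\nu_1I,\qquad\zeta_v=y_vy_v',
$$
where $c_1,\nu_1$ are the constants of (2.2) at $\beta=1$.

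The covariance of two $\zeta$ variables is the product of $\tanh^2\theta_e$ along the path between them. Between the root and a leaf it equals $N^{-1/2}$. The leaf block has constant row sum
$$
\lambda=1+\frac12\sum_{j=1}^{n}(2/3)^j+\frac12\sum_{j=n+1}^{2n}(2/3)^{2n-j}\le4 .
$$
If $s$ is the root gate, it follows that $\alpha_{st}=c_1^2N^{-1/2}/(\nu_1+c_1^2\lambda)$ for each of the $N$ leaf gates $t$. Since $\Gamma_{ss}\ge1$,
$$
\sum_t|\Gamma_{st}|\ge\frac{c_1^2}{\nu_1+4c_1^2}\sqrt N.\qquad\square
$$

## References

[1] Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.* **9**.

[2] Bento, J. and Montanari, A. (2011). On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769.

[3] Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.

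[4] Bresler, G., Gamarnik, D. and Shah, D. (2014). Hardness of parameter estimation in graphical models. *NIPS*.

[5] Cocco, S. and Monasson, R. (2012). Adaptive cluster expansion for the inverse Ising problem: Convergence, algorithm and tests. *J. Stat. Phys.* **147**.

[6] Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34**.

[7] De las Cuevas, G. and Cubitt, T. S. (2016). Simple universal models capture all classical spin physics. *Science* **351**.

[8] Feige, U., Kilian, J. and Naor, M. (1994). A minimal model for secure computation. *STOC*.

[9] Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge Univ. Press.

[10] Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.

[11] Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y. and Misra, S. (2026). Computationally sufficient statistics for Ising models. arXiv:2602.12449.

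[12] Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.

[13] Loh, P.-L. and Wainwright, M. J. (2013). Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. *Ann. Statist.* **41** 3022–3049.

[14] Meng, X., Obuchi, T. and Kabashima, Y. (2023). On model selection consistency of Lasso for high-dimensional Ising models. *AISTATS*.

[15] Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.* **9**.

[16] Montanari, A., Mossel, E. and Sly, A. (2012). The weak limit of Ising models on locally tree-like graphs. *Probab. Theory Related Fields* **152**.

[17] Nguyen, H. C., Zecchina, R. and Berg, J. (2017). Inverse statistical problems: From the inverse Ising problem to data science. *Adv. Phys.* **66**.

[18] Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

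[19] Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

[20] Tao, J., Li, B. and Xue, L. An additive graphical model for discrete data. arXiv:2112.14674.

[21] Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.
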